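\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\GIP}{\mathrm{GIP}}

\title{How Many Copies of an Edge Does Fast Distributed Connectivity Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the $k$-machine model, connectivity of an $n$-vertex graph takes $\tilde\Theta(n/k^2)$ rounds if the vertices are partitioned at random, and $\tilde\Theta(n/k)$ rounds if the edges are. The first placement stores almost every edge twice, and the second stores it once. We ask whether the second copy is needed when the placement can be designed freely. We allow any \emph{oblivious layout}, that is, any rule, possibly random, that assigns each pair of vertices to a set of machines independently of the input graph.

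For layouts that give each machine an $O(1/k)$ fraction of the pairs, and for $k$ between a large constant and $n/\log n$, we prove that there is a threshold at two copies. With at most $2-\varepsilon$ copies per pair on average, for any constant $0<\varepsilon\le1$, the optimal number of rounds is $\tilde\Theta(n/k^{3/2})$, and the two-dimensional grid attains it. With two copies it is $\tilde\Theta(n/k^2)$, and no constant number of copies does better. If a fraction $\sigma$ of the pairs must be stored only once, the optimum is $\tilde\Theta(n/k^2+\sigma n/k^{3/2})$. We also determine the complexity of each individual layout of this kind that uses one copy. For error probability $n^{-2}$ and $k$ at least a large multiple of $\log^2 n$, it is $\tilde\Theta(w/k)$, where $w$ is the largest number of vertices touched by the pairs of one machine. The lower bounds hold for arbitrary randomized algorithms, even though the graph is fixed before the layout is drawn. The algorithms also compute a minimum spanning forest.
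\end{abstract}

\section{Introduction}

A system that processes a large graph on many machines must first decide where each edge goes. This is often done by hashing, before anything is known about the graph, and the choice constrains every algorithm that runs afterwards. We study its effect in the $k$-machine model of Klauck et al.~\cite{KNPR}, where $k$ pairwise connected machines exchange short messages in synchronous rounds.

Pandurangan, Robinson, and Scquizzato~\cite{PRS} showed that the effect can be large. Under the \emph{random vertex partition} (RVP), each vertex has a random home machine, which holds all of its edges. There they solve connectivity and minimum spanning tree in $\tilde O(n/k^2)$ rounds, matching a lower bound of~\cite{KNPR}.\footnote{As in~\cite{PRS}, $\tilde O$ hides a $\polylog n$ factor and an additive $\polylog n$ term, and $\tilde\Omega$ hides a $1/\polylog n$ factor.} Under the \emph{random edge partition} (REP), each edge goes to one random machine, and they observe that the complexity becomes $\tilde\Theta(n/k)$.

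These two placements differ in two respects. The RVP keeps the edges of a vertex together, and it also stores almost every edge twice. The fast algorithm uses both features. It adds up linear sketches of adjacency lists~\cite{AGM}, and an edge inside a component disappears from the sum because its two copies cancel. This suggests a question that, to our knowledge, has not been considered:
\begin{quote}
\emph{Is the second copy necessary for a speed-up quadratic in $k$? More generally, what is the best speed-up achievable with a given number of copies of each edge?}
\end{quote}

We answer it for balanced oblivious placements. The best speed-up is $k^{3/2}$ with one copy and remains $k^{3/2}$ with $1.99$ copies on average. It is $k^2$ with two copies and remains $k^2$ with any larger constant number.

The answer has two consequences. First, it shows that the partition used in~\cite{PRS} is optimal, as well as the algorithm: among balanced oblivious layouts, substantially less storage costs a factor of about $\sqrt k$ in time, and a constant factor more storage gains at most polylogarithmic factors. Second, it justifies a common rule of thumb. Systems that store each edge once try to keep the number of vertices touched by each machine small~\cite{PowerGraph}, because the usual algorithms communicate once for each such vertex. For general algorithms this count can be misleading. Under the RVP a machine may touch all $n$ vertices and still exchange only $\tilde O(n/k)$ bits. We prove that with one copy, the count (taken over all potential edges) does determine the complexity of connectivity.

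\subsection{The Model}

There are machines $M_1,\dots,M_k$, with $2\le k\le n$. In each round, each machine sends a string of $B$ bits to each other machine. We take $B=\polylog n$ whenever we use tilde notation. Local computation is free, the machines share random bits, and every algorithm runs for at least one round. Logarithms are to base two.

The vertex set is $V=[n]$, and $N=\binom n2$ is the number of pairs of vertices. A \emph{layout} $L$ assigns a nonempty set $L(e)\subseteq[k]$ to every pair $e$. Write
\[
E_i=\{e: i\in L(e)\},\qquad P_i=\{e: L(e)=\{i\}\}.
\]
On input $G$, machine $M_i$ receives the edges of $G$ that lie in $E_i$, along with their weights if there are any. Weights are positive integers of $O(\log n)$ bits. We call the pairs in $P_i$ \emph{private} to $M_i$. We use four parameters.
\begin{itemize}
\item $L$ has \emph{load at most $r$} if $|E_i|\le rN/k$ for all $i$. Necessarily $r\ge1$.
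\item The \emph{average number of copies} is $\rho(L)=\sum_i|E_i|/N$. It is at most the load.
\item The \emph{private fraction} is $\sigma(L)=\sum_i|P_i|/N$. Clearly $\sigma(L)\ge2-\rho(L)$. If $\sigma(L)=1$, then $L$ is a \emph{single-copy} layout.
\item The \emph{width} is $w(L)=\max_i\rank(E_i)$, where $\rank(E_i)$ is the number of edges in a spanning forest of $(V,E_i)$. The rank lies between half of and all of the number of vertices touched by $E_i$.
\end{itemize}
Some bound on the load is needed, since otherwise one machine could hold the entire graph.

A \emph{random layout} is a probability distribution on layouts. The layout is drawn independently of $G$ and is known to all machines. The RVP is the random layout $L(uv)=\{h(u),h(v)\}$, for a uniformly random $h:V\to[k]$. For $k\le n/\log n$, it has constant load with high probability (w.h.p.), meaning with probability $1-O(1/n)$.

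An algorithm has \emph{error $\delta$} if, for every graph $G$, it fails with probability at most $\delta$ over the layout and the random bits. For connectivity, $M_1$ outputs the answer. For the minimum spanning forest (MSF), each forest edge must be output by at least one machine.

\subsection{Our Contributions and Techniques}

We prove three lower bounds for deciding connectivity in $T$ rounds. Below, $C$ is an absolute constant, and the random layout has load at most $r$. The hypotheses on the layout need only hold with probability $1/2$.
\begin{itemize}
\item If the layout is single-copy and has width at least $w$, if $k\ge Cr\log^2n$, and if the error is at most $n^{-2}$, then $T=\Omega(w/(Bk\log n))$ (Theorem~\ref{thm:width}).
\item If the private fraction is at least $\sigma\ge1/n$, if $k\ge Cr\log^2n$, and if the error is at most $\sigma/20$, then $T=\Omega(\sigma n/(B\sqrt r\,k^{3/2}))$ (Theorem~\ref{thm:private}). The remaining pairs may be replicated in any way.
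\item If $k\ge2^{C\sqrt r}$ and the error is at most $1/20$, then $T\ge n/(2^{C\sqrt r}Bk^2)$ (Theorem~\ref{thm:many}). Thus a load of $o(\log^2k)$ cannot improve the exponent of $k$.
\end{itemize}
Section~\ref{sec:alg} gives algorithms that, for constant $r$, match these bounds up to polylogarithmic factors. Corollary~\ref{cor:main} states the resulting threshold.

The main difficulty is that the graph must be chosen before the layout. One cannot inspect a machine and plant a hard instance in its private pairs. Indeed, the private pairs of some machine touch $\Omega(n\sqrt{\sigma/k})$ vertices, yet our algorithm has each machine exchange only $\tilde O(n/k+\sigma n/\sqrt k)$ bits when $k\le\sqrt n$. We use the following techniques.

\emph{1.\ Private bridges.} The hard inputs are two random clusters, with or without one edge between them. Suppose that a private edge of a machine lies on no cycle among the candidate edges that this machine sees. Then the machine cannot tell whether the edge joins the clusters. We show that checking all such edges is an instance of set disjointness. This bounds the communication of a machine from below by a percolation statistic of its pairs.

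\emph{2.\ Choosing the density.} A trace bound shows that any set of $m$ pairs, sampled at rate about $1/\sqrt m$, has $O(1)$ edges on cycles in expectation. Hence one density is hard for all balanced layouts at once. Integrating over all densities instead yields exactly the rank of a machine's pairs, and hence the width.

\emph{3.\ Switching networks.} With many copies there may be no private pairs. We then use a randomly relabeled network of switches whose connectivity encodes the generalized inner product. For any layout, a random grouping of the machines turns an algorithm into a number-on-forehead protocol.

\subsection{Related Work}

The closest work is the comparison of the RVP and the REP in~\cite{PRS}. The REP lower bound is stated there as an adaptation of the technique of Woodruff and Zhang~\cite{WZ}. That paper, following Phillips, Verbin, and Zhang~\cite{PVZ}, proves that connectivity needs $\tilde\Omega(nk)$ bits when an adversary distributes the edges. Lower bounds for uniformly random partitions appear in~\cite{CCM,KNPR,KRZ}. Each of these results concerns a specified way of distributing the input, whereas we let the algorithm designer choose it.

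Hajnal, Maass, and Tur\'an~\cite{HMT} proved that deterministic two-party connectivity needs $\Omega(n\log n)$ bits under every equal partition of the pairs. Since two parties can always solve the problem with $O(n\log n)$ bits, splitting the machines into two halves cannot give a bound above $\tilde\Omega(n/k^2)$ rounds. Our bounds for private pairs correspond to a total of $n\sqrt k$ bits.

Two-dimensional grids are standard in high-performance graph traversal~\cite{Yoo,BM}, and the factor $\sqrt k$ in their cost is well known. Trade-offs between replication and communication have been studied for classical matrix multiplication~\cite{ITT}, for MapReduce~\cite{Afrati,Li}, and recently for partitioning and scheduling~\cite{PBY}. These works fix the operations to be performed or the pattern of the computation. Our lower bounds make no such restriction.

Several of our tools are borrowed. Discarding edges outside local spanning forests is the filtering method of~\cite{LMSV}, also used for the REP in~\cite{PRS}. Hidden bipartitions, with each player seeing a nearly acyclic graph, were used by Kapralov, Khanna, and Sudan~\cite{KKS} in streaming. Lemma~\ref{lem:disj} is a form of the argument of Bar-Yossef et al.~\cite{BJKS}. The integral formula for the rank is familiar from random minimum spanning trees~\cite{Frieze}. The grouping in Section~\ref{sec:many} follows the idea that Babai, Nisan, and Szegedy~\cite{BNS} applied to oblivious branching programs.

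\section{The Algorithms}\label{sec:alg}

Our algorithms discard most private edges locally, convert what remains into an RVP instance, and invoke the following result.

\begin{lemma}[{\cite[Theorems 1 and 2]{PRS}}]\label{lem:prs}
Let a graph with $n'\ge k$ vertices, and with $O(\log n')$-bit names and weights, be given under the RVP. Its connected components, their number, and an MSF can be computed in $\tilde O(n'/k^2)$ rounds w.h.p.
\end{lemma}

Sending each surviving edge to the homes of its endpoints would overload the home of a high-degree vertex. We avoid this by splitting vertices.

\begin{lemma}\label{lem:ship}
Let the edge set of a graph $H$ on $V$ be partitioned into $Q_0,Q_1,\dots,Q_k$. Let $h:V\to[k]$ be uniformly random, known to all machines, and independent of $H$ and of this partition. Suppose that every edge $uv\in Q_0$ is known to $M_{h(u)}$ and $M_{h(v)}$. Suppose also that, for $i\ge1$, machine $M_i$ knows $Q_i$ and $|Q_i|\le q\le n$. Then the number of components of $H$ and an MSF of $H$ can be computed in $\tilde O(n/k^2+q/k)$ rounds w.h.p.
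\end{lemma}

\begin{proof}
For each $i\ge1$ and each vertex $v$ incident to $d\ge1$ edges of $Q_i$, machine $M_i$ creates a path
\[
v,\ (v,i,1),\ \dots,\ (v,i,d)
\]
with $d$ new vertices and edges of weight zero. It moves the endpoint $v$ of the $j$-th of these $d$ edges to $(v,i,j)$. The resulting graph $H'$ has at most $n+2kq$ vertices. Its zero-weight edges form a forest, and contracting them gives $H$. Thus $H'$ and $H$ have the same number of components, and the positive edges of an MSF of $H'$ correspond to an MSF of $H$.

Machine $M_i$ picks an independent random home for each of its new vertices. It sends that home the adjacency list of the vertex, which has at most three entries. It also sends the edge between $v$ and $(v,i,1)$ to $M_{h(v)}$. Each of these two batches has at most $2q$ messages, with independent uniform destinations. By a Chernoff bound, w.h.p.\ each link carries $O(q/k+\log n)$ messages of $O(\log n)$ bits. Since $H'$ is independent of all the homes, it is now distributed according to the RVP, and Lemma~\ref{lem:prs} applies.
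\end{proof}

A set of pairs of rank $s$ has at most $s(s+1)/2$ elements, so
\begin{equation}\label{eq:rank}
|E_i|\le\rank(E_i)^2 .
\end{equation}
In particular, every layout has width at least $\sqrt{N/k}=\Omega(n/\sqrt k)$.

\begin{theorem}\label{thm:widthUB}
On every single-copy layout of width $w$, connectivity and MSF can be solved in $\tilde O(w/k)$ rounds w.h.p. For connectivity, the error can be made at most $n^{-2}$.
\end{theorem}

\begin{proof}
Break ties between weights by a fixed order on the pairs. Let $Q_i$ be the MSF of the edges held by $M_i$, so that $|Q_i|\le w$. By the cycle property, $\bigcup_iQ_i$ contains the MSF of $G$. Apply Lemma~\ref{lem:ship} with $Q_0=\emptyset$, drawing $h$ from the shared random bits. The term $n/k^2$ is $O(w/k)$. For connectivity, take the majority of $O(\log n)$ independent runs.
\end{proof}

The \emph{grid layout} splits $V$ into $g=\lfloor\sqrt k\rfloor$ classes of size at most $\lceil n/g\rceil$. Each of the $g(g+1)/2\le k$ unordered pairs of classes, equal or distinct, gets its own machine. The \emph{grid machine} of $uv$ is the machine of the classes of $u$ and $v$. This is a single-copy layout of constant load and width $O(n/\sqrt k)$, so Theorem~\ref{thm:widthUB} gives $\tilde O(n/k^{3/2})$ rounds. We next interpolate between the grid and the RVP.

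\begin{theorem}\label{thm:privateUB}
Let $k\le n/\log n$ and $1/n\le\sigma\le1$. There is a random layout, with at most three copies of any pair, that w.h.p.\ has load $O(1)$ and private fraction at least $\sigma$, and on which connectivity and MSF can be solved in $\tilde O(n/k^2+\sigma n/k^{3/2})$ rounds w.h.p.
\end{theorem}

\begin{proof}
Mark each pair independently with probability $\min\{1,2\sigma\}$, and independently draw a uniform $h:V\to[k]$. Store every pair at its grid machine. If $uv$ is unmarked, store it also at $M_{h(u)}$ and $M_{h(v)}$. By Chernoff bounds, w.h.p.\ at least $\sigma N$ pairs are marked and every machine is the home of $O(n/k)$ vertices. This gives the claims about the layout.

Each grid machine $M_i$ computes the MSF of all the edges, marked or not, whose grid machine it is. This forest has $O(n/\sqrt k)$ edges and does not depend on the marks. Let $Q_i$ be its set of marked edges. Then w.h.p.\ $|Q_i|=O(\sigma n/\sqrt k+\log n)$ for all $i$. Let $Q_0$ consist of all unmarked edges of $G$. The union $Q_0\cup\dots\cup Q_k$ contains all the local forests, and hence the MSF of $G$. These sets are independent of $h$, so Lemma~\ref{lem:ship} applies.
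\end{proof}

\section{Lower Bounds for Edges Stored Once}\label{sec:private}

We first define the hard inputs, then bound the communication of a single machine, and finally apply that bound in two ways. Throughout this section, $n$ exceeds a sufficiently large absolute constant. In the theorems this follows from $n\ge k\ge C$.

\subsection{The Hard Inputs}

Fix $p\in(0,1]$, and make the following independent choices:
\begin{itemize}
\item a uniform bit $x_v$ for each vertex $v$, called its \emph{side};
\item a set $Z$ of \emph{candidates}, containing each pair independently with probability $p$;
\item a uniform bit $\xi_e$ for each pair $e$.
\end{itemize}
For $e=uv$, put $b_e=x_u\oplus x_v$. Let $G_0$ have the edge set $\{e\in Z: b_e=0,\ \xi_e=1\}$. Given the sides, $G_0$ consists of one Erd\H{o}s--R\'enyi graph of density $p/2$ on each side. Hence there is an absolute constant $C_0\ge1$ such that, for
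\[
p\ge p_0:=C_0(\log n)/n,
\]
both sides are nonempty and connected with probability at least $1-n^{-2}$. In that case $G_0$ is disconnected, and $G_0+e$ is connected for every $e$ with $b_e=1$.

Once the layout and the random bits of an algorithm are fixed, its output is a function $f(G)\in\{0,1\}$, where $1$ means ``connected''. Define
\[
\eta_e(p)=\Pr[f(G_0)=1\mid b_e=1]+\Pr[f(G_0+e)=0\mid b_e=1].
\]
The inputs do not depend on the layout, and $\Pr[b_e=1]=1/2$. So if the algorithm has error $\delta$, then for every pair $e$ and every $p\in[p_0,1]$,
\begin{equation}\label{eq:eta}
\Ex[\eta_e(p)]\le2\delta+4n^{-2},
\end{equation}
where the expectation is over the layout and the random bits.

\subsection{The Communication of One Machine}

Let $\nu$ be the distribution on pairs of bits with $\nu(0,0)=\nu(1,0)=1/4$ and $\nu(0,1)=1/2$. We need the following form of the set disjointness bound. Its proof is in the Appendix.

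\begin{lemma}[cf.~\cite{BJKS}]\label{lem:disj}
Consider a private-coin protocol in which Alice holds $a\in\{0,1\}^m$, Bob holds $b\in\{0,1\}^m$, and $c$ bits are exchanged, the last of which is the output. Let $q_j^{\alpha\beta}$ be the probability of output $1$ when $(a_j,b_j)=(\alpha,\beta)$ and the other coordinates are drawn independently from $\nu$. Then
\[
\sum_{j=1}^m\bigl(q_j^{11}-q_j^{01}\bigr)^2\le240\,c .
\]
\end{lemma}

For $e\in P_i$, let $\beta_e(p)$ be the probability that the endpoints of $e$ are not connected by $(Z\cap E_i)\setminus\{e\}$. Thus $p\beta_e(p)$ is the probability that $e$ is a bridge of $Z\cap E_i$.

\begin{lemma}\label{lem:bridge}
Fix a layout and the random bits of a $T$-round algorithm. For every machine $M_i$ and every $p\in(0,1]$,
\[
p\sum_{e\in P_i}\Bigl(\tfrac34\beta_e(p)-\eta_e(p)\Bigr)\le480\,kBT .
\]
\end{lemma}

\begin{proof}
Let $F$ be the set of bridges of $Z\cap E_i$ that belong to $P_i$. It depends only on $Z$. Let $W$ consist of $Z$ and of the values $(b_e,\xi_e)$ for all $e\in(Z\cap E_i)\setminus F$. For $e\in F$, let $a_e=\xi_e(1-b_e)$, the indicator that $e$ is an edge of $G_0$.

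\emph{The coordinates in $F$ are independent given $W$.} Deleting $e\in F$ splits its component in $Z\cap E_i$ into two parts. Flipping $x$ on one part preserves the uniform distribution and flips $b_e$. It changes $b_{e'}$ for no other $e'\in Z\cap E_i$. Hence, given $W$, the vector $b=(b_e)_{e\in F}$ is uniform. The bits $(\xi_e)_{e\in F}$ are uniform and independent of $W$ and $x$. So, given $W$, the pairs $(a_e,b_e)$ for $e\in F$ are independent with law $\nu$.

\emph{The simulation.} Fix $W$. We define a protocol for arbitrary $a,b\in\{0,1\}^F$. Alice simulates $M_i$. She includes $e\in F$ as an edge exactly when $a_e=1$, and the status of every other pair of $E_i$ is determined by $W$. Bob simulates all the other machines. He privately samples $x$ conditioned on $W$ and $b$, and he samples $\xi_e$ for $e\in Z\setminus E_i$. This determines the status of every pair outside $F$, consistently with Alice. He needs nothing else, because $F\subseteq P_i$. The players exchange the messages on the links of $M_i$ and then the output. This takes $2(k-1)BT+1\le2kBT$ bits.

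Given $W$ and $b$, the variables that Bob samples are independent of $a$ in the distribution of $G_0$. Suppose that the coordinates other than $e$ are drawn from $\nu$. If coordinate $e$ is $(0,1)$, the simulated graph is distributed as $G_0$ given $W$ and $b_e=1$. If it is $(1,1)$, the simulated graph is distributed as $G_0+e$ under the same conditioning. For $e\in F$, put
\[
\Delta_e=\Ex[f(G_0+e)-f(G_0)\mid W,\ b_e=1].
\]
Lemma~\ref{lem:disj} and the inequality $\Delta\le\Delta^2+\frac14$ give, for every $W$,
\begin{equation}\label{eq:delta}
\sum_{e\in F}\bigl(\Delta_e-\tfrac14\bigr)\le480\,kBT .
\end{equation}

\emph{Averaging over $W$.} Fix $e\in P_i$, and let $Y_e=\one[f(G_0)=1]+\one[f(G_0+e)=0]$. Then $f(G_0+e)-f(G_0)=1-Y_e$. Since $\Pr[b_e=1\mid W]=1/2$ whenever $e\in F$,
\[
\Ex[\one_{e\in F}\Delta_e]=\Ex[\one_{e\in F}(1-Y_e)\mid b_e=1]
\ge p\beta_e(p)-\Ex[\one_{e\in Z}Y_e\mid b_e=1].
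\]
Given $b_e=1$, the graph $G_0$ is independent of whether $e\in Z$. The last expectation therefore equals $p\eta_e(p)$. Taking expectations in~\eqref{eq:delta}, and using $\Pr[e\in F]=p\beta_e(p)$, proves the lemma.
\end{proof}

\subsection{Single-Copy Layouts}

We now show that Theorem~\ref{thm:widthUB} is tight for each balanced single-copy layout.

\begin{theorem}\label{thm:width}
There is an absolute constant $C$ for which the following holds. Let $Cr\log^2n\le k\le n$. Suppose that, with probability at least $1/2$, a random layout is single-copy, has load at most $r$, and has width at least $w$. Then every connectivity algorithm with error at most $n^{-2}$ takes $\Omega(w/(Bk\log n))$ rounds.
\end{theorem}

\begin{proof}
Let $X=\int_{p_0}^1\sum_e\eta_e(p)\,dp$. By~\eqref{eq:eta}, $\Ex[X]\le6N/n^2\le3$. We can therefore fix the random bits, and a layout with the three stated properties, so that $X\le6$. Choose $i$ with $\rank(E_i)\ge w$. Here $P_i=E_i$.

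Give the pairs of $E_i$ independent uniform weights in $[0,1]$, and run Kruskal's algorithm. Given that $e$ has weight $p$, it is selected with probability $\beta_e(p)$. Exactly $\rank(E_i)$ pairs are selected, so
\[
\int_0^1\sum_{e\in E_i}\beta_e(p)\,dp=\rank(E_i).
\]
The interval $[0,p_0]$ contributes at most $p_0|E_i|$. The geometric mean of~\eqref{eq:rank} and the bound $|E_i|\le rn^2/k$ gives $|E_i|\le\rank(E_i)\,n\sqrt{r/k}$. For $C\ge4C_0^2$, it follows that $p_0|E_i|\le\rank(E_i)/2$.

Divide the inequality of Lemma~\ref{lem:bridge} by $p$ and integrate over $[p_0,1]$. We obtain
\[
\tfrac38\rank(E_i)-6\le480\,kBT\ln(1/p_0)\le480\,kBT\ln n .
\]
Since $T\ge1$, the theorem follows.
\end{proof}

For example, let $k\le n/\log n$ be at least a large multiple of $\log^2n$. W.h.p.\ the REP has constant load and width $\Theta(n)$. The same is true of the layout that stores each edge at the home of just one of its endpoints, chosen at random. Both therefore have complexity $\tilde\Theta(n/k)$ at error $n^{-2}$. Deleting one of the two copies from the RVP thus loses the entire extra factor $k$ of speed-up.

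\subsection{Layouts with Some Private Pairs}

The next theorem uses a single density $p$. It allows the non-private pairs to be replicated in any way, and for constant $\sigma$ it allows constant error.

\begin{theorem}\label{thm:private}
There is an absolute constant $C$ for which the following holds. Let $Cr\log^2n\le k\le n$ and $1/n\le\sigma\le1$. Suppose that, with probability at least $1/2$, a random layout has load at most $r$ and private fraction at least $\sigma$. Then every connectivity algorithm with error at most $\sigma/20$ takes
\[
\Omega\!\left(\frac{\sigma n}{B\sqrt r\,k^{3/2}}\right)
\]
rounds.
\end{theorem}

\begin{proof}
Set $p=\sqrt{k/r}/(2n)$. For $C\ge4C_0^2$ we have $p_0\le p\le1$. By~\eqref{eq:eta}, we can fix the random bits, and a layout with the two stated properties, so that
\[
\sum_e\eta_e(p)\le N\bigl(\sigma/5+8n^{-2}\bigr)\le\sigma N/4 .
\]

We claim that few candidates of any machine lie on cycles. Let $A$ be the adjacency matrix of $(V,E_i)$. The squares of its eigenvalues sum to $2|E_i|\le rn^2/k=(2p)^{-2}$. Hence $\tr(A^\ell)\le(2p)^{-\ell}$ for $\ell\ge2$. The graph $(V,E_i)$ has at most $\tr(A^\ell)/(2\ell)$ cycles of length $\ell$. So the expected number of edges that lie on cycles of $Z\cap E_i$ is at most
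\[
\sum_{\ell\ge3}\ell\,p^\ell\,\frac{\tr(A^\ell)}{2\ell}\le\frac12\sum_{\ell\ge3}2^{-\ell}=\frac18 .
\]
It follows that $p\sum_{e\in P_i}\beta_e(p)\ge p|P_i|-1/8$.

The sets $P_i$ are disjoint and have total size at least $\sigma N$. Summing Lemma~\ref{lem:bridge} over the machines gives
\[
\tfrac34\bigl(p\sigma N-k/8\bigr)-\tfrac14\,p\sigma N\le480\,k^2BT .
\]
Thus $p\sigma N=O(k^2BT)$. Finally, $pN=(n-1)\sqrt{k/r}/4$.
\end{proof}

\section{A Lower Bound for Many Copies}\label{sec:many}

It remains to show that further copies do not improve on $\tilde\Theta(n/k^2)$. For an $m\times t$ Boolean matrix $z$, let
\[
\GIP_{m,t}(z)=\bigoplus_{s=1}^m\bigwedge_{j=1}^tz_{s,j}.
\]
In the number-on-forehead model, player $j\in[t]$ sees every column except the $j$-th, and the players write on a common blackboard.

\begin{lemma}[\cite{BNS}]\label{lem:gip}
A deterministic number-on-forehead protocol that computes $\GIP_{m,t}$ with error at most $1/8$ on uniformly random inputs communicates $\Omega(m/4^t)-O(1)$ bits. The implied constants are absolute.
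\end{lemma}

We encode this function by connectivity. Each entry of $z$ is split into $q$ bits, so that it has $q$ chances to be hidden from a player.

\begin{lemma}\label{lem:network}
Let $n\ge100\,mtq$. There are $n$-vertex graphs $\Gamma(y)$, indexed by $y\in\{0,1\}^{m\times t\times q}$, with the following properties.
\begin{enumerate}
\item Each bit of $y$ has its own set of $16$ vertices, and it controls $16$ pairs within that set. These sets are disjoint. The status of every other pair is fixed.
\item $\Gamma(y)$ is connected if and only if $\GIP_{m,t}(z)=1$, where $z_{s,j}=\bigoplus_{\ell=1}^qy_{s,j,\ell}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use $2(t+1)$ wires, indexed by $(j,\alpha)$ with \emph{level} $j\in\{0,\dots,t\}$ and $\alpha\in\{0,1\}$. Each wire has a start vertex and an end vertex. A \emph{switch} on two wires has four new vertices. The wires arrive at $u,u'$ and continue from $v,v'$. The switch has edges $uv,u'v'$ if its control bit is $0$, and edges $uv',u'v$ if it is $1$. Consecutive elements of a wire are joined by fixed edges.

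The layer $S_{s,j}$ has, for each $\alpha\in\{0,1\}$ and $\ell\in[q]$, one switch on the wires $(j-1,\alpha)$ and $(j,\alpha)$, controlled by $y_{s,j,\ell}$. It exchanges levels $j-1$ and $j$ if $z_{s,j}=1$, and otherwise it acts as the identity. \emph{Stage} $s$ consists of the layers $S_{s,1},\dots,S_{s,t}$, then a fixed crossing of the wires $(t,0)$ and $(t,1)$, and then fresh copies of $S_{s,t},\dots,S_{s,1}$. Each bit thus controls four switches.

The last $t$ layers undo the first $t$. Hence the stage exchanges the two wires of the level that the first $t$ layers carry to level $t$, and it fixes all other wires. This level is $0$ exactly when $z_{s,1}=\dots=z_{s,t}=1$.

Concatenate the $m$ stages. The result is a union of $2(t+1)$ disjoint paths. The path starting at $(0,1)$ ends at $(0,0)$ exactly when $\GIP_{m,t}(z)=1$. Add a root adjacent to every start vertex except that of $(0,1)$, and also to the end vertex of $(0,0)$. This graph has $16mtq+4(t+1)+1\le n$ vertices and satisfies both properties. Attach the remaining vertices to the root.
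\end{proof}

\begin{theorem}\label{thm:many}
There is an absolute constant $C$ for which the following holds. Let $2^{C\sqrt r}\le k\le n$. Suppose that a random layout has load at most $r$ with probability at least $1/2$. Then every connectivity algorithm with error at most $1/20$ takes at least $n/(2^{C\sqrt r}Bk^2)$ rounds.
\end{theorem}

\begin{proof}
Set
\[
t=\lceil\sqrt r\rceil+1,\qquad R=128r,\qquad q=\bigl\lceil2\cdot4^{R/t}\ln(100t)\bigr\rceil,\qquad m=\lfloor n/(100tq)\rfloor .
\]
Then $t$, $R$, and $q$ are all $2^{O(\sqrt r)}$. For large $C$ we therefore have $k\ge128\,rtqR$, and in particular $m\ge1$. The input is $\Gamma(y)$, with $y$ uniform and with the vertices relabeled by a uniformly random permutation. Fix a layout of load at most $r$ on which the error for this input distribution is at most $1/10$.

Assign each machine independently to one of $t$ groups, uniformly at random. Call a bit $y_{s,j,\ell}$ \emph{hidden} if no machine of group $j$ holds any of its $16$ pairs. Call stage $s$ \emph{good} if, for every $j\in[t]$, some bit $y_{s,j,\ell}$ is hidden.

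\emph{Each stage is good with probability at least $0.99$.} Reveal the locations of the vertices of its $tq$ bits, one bit at a time. Let $K$ be the set of machines that hold a pair of the current bit. Call this bit \emph{fresh} if $|K|\le R$ and $K$ is disjoint from the sets of all earlier fresh bits of the stage. When a bit is fresh, reveal also the groups of the machines in $K$.

At most $16tq\le n/4$ vertices are ever revealed. Given the past, each pair of the current bit is therefore uniform over a set of at least $N/2$ pairs. So any given machine belongs to $K$ with conditional probability at most $32r/k$. By Markov's inequality, $|K|>R$ has conditional probability at most $1/4$. Earlier fresh bits involve at most $tqR$ machines, so $K$ meets them with conditional probability at most $32rtqR/k\le1/4$.

If the bit is fresh, the groups of its machines have not yet been revealed. It is then hidden with probability at least $(1-1/t)^R\ge4^{-R/t}$. Thus each bit is fresh and hidden with conditional probability at least $4^{-R/t}/2$. For a given $j$, all $q$ attempts fail with probability at most $1/(100t)$. A union bound over $j$ proves the claim.

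\emph{The reduction.} By Markov's inequality, with probability at least $0.98$ at least $m'=\lceil m/2\rceil$ stages are good. Fix a permutation and a grouping for which this holds, together with the algorithm's random bits, so that the error over $y$ is at most $0.1/0.98<1/8$. Choose $m'$ good stages, and in each of them choose one hidden bit for every $j$. Fix all other bits of $y$ without increasing the error.

The chosen bits form a uniformly random $m'\times t$ matrix. Connectivity equals $\GIP_{m',t}$ of this matrix, up to fixed negations of entries and of the output. The inputs of the machines in group $j$ do not depend on column $j$, so player $j$ can simulate these machines. Writing all messages and the answer on the blackboard takes at most $k^2BT$ bits. Lemma~\ref{lem:gip} and $T\ge1$ give
\[
k^2BT=\Omega(m'/4^t)=n/2^{O(\sqrt r)} . \qedhere
\]
\end{proof}

We can now answer the question of the Introduction.

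\begin{corollary}\label{cor:main}
Fix a sufficiently large constant $r$. Let $k$ be at least a constant depending on $r$, and at most $n/\log n$. Consider random layouts that w.h.p.\ have load at most $r$, and connectivity algorithms that succeed w.h.p. The best achievable number of rounds is
\begin{enumerate}
\item[(a)] $\tilde\Theta(n/k^{3/2})$ if w.h.p.\ the average number of copies must be at most $2-\varepsilon$, for any constant $0<\varepsilon\le1$;
\item[(b)] $\tilde\Theta(n/k^2)$ if there is no further restriction, and two copies suffice to achieve it;
\item[(c)] $\tilde\Theta(n/k^2+\sigma n/k^{3/2})$ if w.h.p.\ the private fraction must be at least $\sigma$, for any $\sigma\in[0,1]$.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds come from the grid layout, the RVP, and Theorem~\ref{thm:privateUB} applied with $\max\{\sigma,1/n\}$, respectively. Theorem~\ref{thm:many} gives the lower bound $\tilde\Omega(n/k^2)$ in all cases, which proves (b).

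For (c), suppose first that $\sigma\le1/\sqrt k$ or $k<Cr\log^2n$. Then $\sigma n/k^{3/2}=O(n\log n/k^2)$, and the same lower bound suffices. Otherwise $\sigma\ge1/\sqrt n$, so an error of $O(1/n)$ is at most $\sigma/20$ for large $n$, and Theorem~\ref{thm:private} applies. The lower bound in (a) follows from (c), since $\sigma(L)\ge2-\rho(L)$.
\end{proof}

\section{Conclusions}

For balanced oblivious layouts, a quadratic speed-up for connectivity requires that all but roughly a $1/\sqrt k$ fraction of the pairs be stored more than once, and a constant number of further copies gains at most polylogarithmic factors.

Several questions remain. We have characterized individual layouts only when they use one copy. If each edge is stored on two independently chosen random machines, our results leave the complexity between $\tilde\Omega(n/k^2)$ and $\tilde O(n/k)$. Our trade-off is tight in terms of the private fraction, but the matching layout keeps up to three copies of the other pairs. The optimum for $2-\varepsilon$ copies on average, with $\varepsilon$ tending to zero, is open. Finally, our lower bounds do not cover placements that depend on the input graph, such as those that use vertex degrees.

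\begin{thebibliography}{99}\small
\bibitem{Afrati} F.~Afrati, A.~Das Sarma, S.~Salihoglu, and J.~Ullman. Upper and lower bounds on the cost of a map-reduce computation. \emph{PVLDB}, 6(4), 2013.
\bibitem{AGM} K.~J. Ahn, S.~Guha, and A.~McGregor. Analyzing graph structure via linear measurements. In \emph{SODA}, 2012.
\bibitem{BNS} L.~Babai, N.~Nisan, and M.~Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. \emph{J. Comput. Syst. Sci.}, 45(2), 1992.
\bibitem{BJKS} Z.~Bar-Yossef, T.~S. Jayram, R.~Kumar, and D.~Sivakumar. An information statistics approach to data stream and communication complexity. \emph{J. Comput. Syst. Sci.}, 68(4), 2004.
\bibitem{BM} A.~Bulu\c{c} and K.~Madduri. Parallel breadth-first search on distributed memory systems. In \emph{SC}, 2011.
\bibitem{CCM} A.~Chakrabarti, G.~Cormode, and A.~McGregor. Robust lower bounds for communication and stream computation. In \emph{STOC}, 2008.
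\bibitem{Frieze} A.~Frieze. On the value of a random minimum spanning tree problem. \emph{Discrete Appl. Math.}, 10(1), 1985.
\bibitem{PowerGraph} J.~Gonzalez, Y.~Low, H.~Gu, D.~Bickson, and C.~Guestrin. PowerGraph: distributed graph-parallel computation on natural graphs. In \emph{OSDI}, 2012.
\bibitem{HMT} A.~Hajnal, W.~Maass, and G.~Tur\'an. On the communication complexity of graph properties. In \emph{STOC}, 1988.
\bibitem{ITT} D.~Irony, S.~Toledo, and A.~Tiskin. Communication lower bounds for distributed-memory matrix multiplication. \emph{J. Parallel Distrib. Comput.}, 64(9), 2004.
\bibitem{KKS} M.~Kapralov, S.~Khanna, and M.~Sudan. Streaming lower bounds for approximating MAX-CUT. In \emph{SODA}, 2015.
\bibitem{KNPR} H.~Klauck, D.~Nanongkai, G.~Pandurangan, and P.~Robinson. Distributed computation of large-scale graph problems. In \emph{SODA}, 2015.
\bibitem{KRZ} C.~Konrad, P.~Robinson, and V.~Zamaraev. Robust lower bounds for graph problems in the blackboard model of communication. arXiv:2103.07027, 2021.
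\bibitem{LMSV} S.~Lattanzi, B.~Moseley, S.~Suri, and S.~Vassilvitskii. Filtering: a method for solving graph problems in MapReduce. In \emph{SPAA}, 2011.
\bibitem{Li} S.~Li, M.~A. Maddah-Ali, Q.~Yu, and A.~S. Avestimehr. A fundamental tradeoff between computation and communication in distributed computing. \emph{IEEE Trans. Inf. Theory}, 64(1), 2018.
\bibitem{PRS} G.~Pandurangan, P.~Robinson, and M.~Scquizzato. Fast distributed algorithms for connectivity and MST in large graphs. In \emph{SPAA}, 2016. arXiv:1503.02353.
\bibitem{PBY} P.~A. Papp, T.~B\"ohnlein, and A.~N. Yzelman. Replication in graph partitioning and scheduling problems. arXiv:2605.00209, 2026.
\bibitem{PVZ} J.~Phillips, E.~Verbin, and Q.~Zhang. Lower bounds for number-in-hand multiparty communication complexity, made easy. In \emph{SODA}, 2012.
\bibitem{WZ} D.~Woodruff and Q.~Zhang. When distributed computation is communication expensive. In \emph{DISC}, 2013. arXiv:1304.4636.
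\bibitem{Yoo} A.~Yoo, E.~Chow, K.~Henderson, W.~McLendon, B.~Hendrickson, and \"U.~\c{C}ataly\"urek. A scalable distributed parallel breadth-first search algorithm on BlueGene/L. In \emph{SC}, 2005.
\end{thebibliography}

\appendix
\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:disj}}

\begin{proof}
Let $\mathsf h$ be the Hellinger distance, given by $\mathsf h^2(P,Q)=1-\sum_\omega\sqrt{P(\omega)Q(\omega)}$. We use these standard facts (see~\cite{BJKS}):
\begin{itemize}
\item $\mathsf h$ is a metric, total variation distance is at most $\sqrt2\,\mathsf h$, and Kullback--Leibler divergence is at least $\mathsf h^2$.
\item If $P_{\alpha\beta}$ is the transcript distribution of a private-coin protocol on inputs $\alpha,\beta\in\{0,1\}$, then $\mathsf h(P_{00},P_{11})=\mathsf h(P_{01},P_{10})$. This is the cut-and-paste property.
\end{itemize}
Suppose that a bit $U$ equals $1$ with probability $3/4$, and that $\Pi$ has law $P_u$ given $U=u$. Let $\bar P$ be the law of $\Pi$. Then
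\begin{equation}\label{eq:info}
I(U;\Pi)\ge\tfrac14\bigl(\mathsf h^2(P_0,\bar P)+\mathsf h^2(P_1,\bar P)\bigr)\ge\tfrac18\,\mathsf h^2(P_0,P_1).
\end{equation}

Generate the coordinates independently as follows. With probability $1/3$, set $D_j=\mathrm A$ and $b_j=0$, and let $a_j=1$ with probability $3/4$. Otherwise, set $D_j=\mathrm B$ and $a_j=0$, and let $b_j=1$ with probability $3/4$. Then $(a_j,b_j)$ has law $\nu$. Let $\Pi$ be the transcript. The coordinates are independent given $D=(D_1,\dots,D_m)$, so
\[
c\ge I(a,b;\Pi\mid D)\ge\sum_jI(a_j,b_j;\Pi\mid D).
\]

Fix $j$ and a value $d$ of $D_{-j}$. Given $d$, the players can sample their other coordinates privately. This yields a private-coin protocol on $(a_j,b_j)$, with transcript distributions $P_{\alpha\beta}$. Put $I_d=I(a_j,b_j;\Pi\mid D_j,\,D_{-j}=d)$. By~\eqref{eq:info},
\[
I_d\ge\tfrac1{24}\bigl(\mathsf h^2(P_{00},P_{10})+\mathsf h^2(P_{00},P_{01})\bigr).
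\]
By the triangle inequality and cut-and-paste,
\[
\mathsf h(P_{01},P_{11})\le\mathsf h(P_{01},P_{00})+\mathsf h(P_{01},P_{10})\le2\,\mathsf h(P_{00},P_{01})+\mathsf h(P_{00},P_{10}).
\]
By Cauchy--Schwarz, $\mathsf h^2(P_{01},P_{11})\le120\,I_d$. So the squared total variation distance between $P_{01}$ and $P_{11}$ is at most $240\,I_d$. Averaging over $d$ and using convexity gives
\[
\bigl(q_j^{11}-q_j^{01}\bigr)^2\le240\,I(a_j,b_j;\Pi\mid D).
\]
Summing over $j$ completes the proof.
\end{proof}

\end{document}
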